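# What abstention recovers from a misspecified prediction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective prediction-set model can pair a simple prediction rule with a flexible decision function, which is meant to abstain where the rule is wrong. We ask how accurately the rule can then be estimated. We consider a linear model that is exactly correct outside an unknown region of probability $\epsilon<1/2$, with an $s$-smooth discrepancy in $d$ dimensions. If joint training by the penalized loss of Feng, Sondhi, Perry and Simon accepts a fixed share of the data, its worst-case error is at least of order $n^{-s/(4s+d)}$. This holds for every class of decision functions and every choice of penalties, and the exponent is sharp. The rate is slower than that of ordinary nonparametric regression. We then determine the minimax rate over all procedures, including its dependence on $\epsilon$. For fixed $\epsilon$ it is $n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}$. The optimal estimator yields a selective model that accepts wherever the linear model is correct and has asymptotically nominal conditional coverage, uniformly over accepted inputs.

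## 1 Introduction

A clinical prediction rule with a handful of coefficients is easy to inspect and can be estimated from a modest sample. It is rarely right for every patient. One response is to keep the rule and let it abstain on the patients it does not describe (Chow, 1970; Geifman and El-Yaniv, 2019).

Feng et al. (2019) develop this idea for selective prediction-set (SPS) models. Their penalized estimator, pSPS, trains a prediction function and a decision function together. They recommend combining an interpretable prediction model with a nonparametric decision function as protection against misspecification. In one of their simulations, the decision function finds the square on which a linear model fails. Their population theory concerns unrestricted prediction models, so it does not say how accurate the simple model is afterwards. If the misspecified region were known, we could discard it and estimate the coefficients at rate $n^{-1/2}$. How much of this accuracy survives when the region must be learned?

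The first part of this paper answers the question for pSPS. At the true coefficients, its objective depends on the residuals only through their absolute values. These carry little information about a small shift in the mean. The same degeneracy produces the $n^{-1/4}$ rate in mixture models (Chen, 1995). We turn it into a lower bound that holds for arbitrary decision classes, including neural networks of any size. Earlier rates for regression with abstention, such as those of Zaoui et al. (2020), concern nonparametric predictors that abstain because of noise.

The second part finds the best rate available to any procedure. The closest earlier work estimates the common mean of $N$ Gaussian variables when a fraction $\epsilon$ of them have been shifted arbitrarily. Following the Fourier approach of Cai and Jin (2010), Kotekal and Gao (2024) obtain the rate $N^{-1/2}+\epsilon/\sqrt{\log(e+\epsilon^2N)}$ for $\epsilon$ bounded away from $1/2$. Diakonikolas et al. (2026) study contaminated responses in regression without smoothness, and Mallik et al. (2011) estimate the point at which a regression function leaves its baseline. In our problem the discrepancy is smooth, but its support can have pieces at every spatial scale.

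Our estimator starts from the debiased trigonometric statistics of Lepski et al. (1999). With a single bandwidth, such methods lead to rates of the form $(n\log n)^{-s/(2s+d)}$; see also Han et al. (2020). That rate is not optimal here. We gain a further factor $(\log n)^{d/(2s+d)}$ by extrapolating across a growing number of bandwidths, and we prove a matching lower bound. Several resolutions were combined for polynomial functionals of fixed degree by Kerkyacharian and Picard (1996) and Robins et al. (2008).

Section 2 describes the model. Section 3 analyzes pSPS, and Section 4 gives the optimal estimator and the resulting coverage rates. Proofs are in the Appendix.

## 2 Background and notation: partially correct models

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ has an unknown density between two fixed positive constants and
$$
Y=f(X)+\sigma\xi,\qquad f(x)=\beta^\top z(x)+b(x).
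$$
Here $\xi\sim N(0,1)$ is independent of $X$, and $\sigma\in[1/2,2]$ is unknown. The vector $z$ consists of fixed, linearly independent polynomials, the first being the constant 1. The main example is $z(x)=(1,x^\top)^\top$.

The discrepancy $b$ lies in the Hölder ball of order $s>0$ and radius $L$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $\epsilon_0\in(0,1/2)$. For $\epsilon\le\epsilon_0$, let $\mathcal P(\epsilon)$ be the set of such distributions with
$$
\Pr\{b(X)\ne0\}\le\epsilon .
$$
The coefficient $\beta$ is identified, because two polynomials that agree on a set of positive measure are equal.

An SPS model accepts $x$ with probability $\psi(x)$ and then reports an interval centered at $\hat\beta^\top z(x)$. At a point with $b(x)=0$, an error in the center moves at least one of the two tail probabilities away from $\alpha/2$ at first order, whatever the width. Thus $|\hat\beta-\beta|$ limits calibration for exactly those patients whom the model describes.

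We write $Z_i=z(X_i)$, $f_i=f(X_i)$ and $b_i=b(X_i)$. Positive constants $c,C$ may depend on the fixed quantities above, but not on $n$ or $\epsilon$. Probability limits and $O_P$ bounds are uniform over the model. Cubes are dyadic.

## 3 Penalized estimation for partially correct models

With a linear center and a scale $\tau$, pSPS minimizes
$$
\mathcal L(u,\psi,\tau)=\frac1n\sum_{i=1}^n\Big[\{\psi(X_i)+\lambda_0\}\,\ell_{\tau(X_i)}(Y_i-u^\top Z_i)+\delta\{1-\psi(X_i)\}\Big]+\lambda_1\int\psi(x)\,dx. \tag{1}
$$
Here $\delta$ is the cost of abstention, while $\lambda_0,\lambda_1\ge0$ scale the information borrowing and uniform acceptance penalties. The coefficient $u$ is unrestricted. We cover both approaches of Feng et al.

- **Robust maximum likelihood.** The loss is $\ell_\tau(r)=r^2/(2\tau^2)+\log(\sqrt{2\pi}\,\tau)$. The pair $(\psi,\tau)$ ranges over any class of functions with $0\le\psi\le1$ and with $\tau$ taking values in a fixed compact subset of $(0,\infty)$. This allows decision functions coupled to the predicted entropy.
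- **Decision-theoretic.** The loss is the absolute discrepancy $\ell_\tau(r)=\alpha\tau+(|r|-\tau)^+$. The half-width $\tau\ge0$ is a free constant, and $\psi$ ranges over any class of functions into $[0,1]$.

A *specification* is a choice of approach, function class and $(\delta,\lambda_0,\lambda_1)$. The level $\alpha\in(0,1)$ is fixed, and we assume that the event in the next theorem is measurable.

**Theorem 1.** *Fix $\epsilon\in(0,\epsilon_0]$ and $q\in(0,1]$. For each $n$, take any list of $M_n$ specifications with $\log M_n=o(n^{d/(4s+d)})$. For all large $n$ there is a distribution in $\mathcal P(\epsilon)$, with uniform covariates and $\sigma=1$, under which the following has probability at least $0.9$. For every specification on the list, every global minimizer of (1) with $n^{-1}\sum_i\hat\psi(X_i)\ge q$ satisfies*
$$
|\hat\beta-\beta|\ge c\,\epsilon\,n^{-s/(4s+d)} .
$$
*The constant may depend on $q$, $\alpha$ and the range of $\tau$, but not on the list.*

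Because the bound holds simultaneously over the list, choosing a specification by cross-validation does not help. Nonparametric regression that ignores the linear model has root mean squared error $O(n^{-s/(2s+d)})$, which is smaller by a power of $n$.

The barrier at $n^{-1/4}$ does not require a badly fragmented region. For $M_n=1$, the proof gives an error of larger order than $n^{-1/4}$ when $b$ is a sum of bumps whose number grows arbitrarily slowly.

The next result shows that the exponent in Theorem 1 is sharp.

**Theorem 2.** *Suppose $\sigma$ is known. Use robust maximum likelihood with $\tau\equiv\sigma$ and all decision functions that are constant on cubes of side $h\asymp n^{-1/(4s+d)}$. Set $\lambda_0=\lambda_1=0$ and $\delta=\frac12\log(2\pi e\sigma^2)+\frac12C_0h^{2s}$, with $C_0$ a large constant. With probability tending to one, every global minimizer accepts more than half of the training data and satisfies $|\hat\beta-\beta|\le Cn^{-s/(4s+d)}$.*

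The exponent has a simple explanation. A discrepancy of height $h^s$ raises the average loss in a cube by order $h^{2s}$, while that average fluctuates by $(nh^d)^{-1/2}$. The two balance at $h=n^{-1/(4s+d)}$.

## 4 Optimal estimation for partially correct models

Define
$$
N=n^{d/(2s+d)},\qquad \Lambda=\log(e+\epsilon^2N),\qquad
r_n(\epsilon)=\frac1{\sqrt n}+\frac{\epsilon}{\Lambda}\Big(\frac{\Lambda}{n}\Big)^{s/(2s+d)} .
$$

**Theorem 3.** *Uniformly in $\epsilon\in[0,\epsilon_0]$, the estimator of Section 4.1 satisfies $|\hat\beta-\beta|=O_P(r_n(\epsilon))$ over $\mathcal P(\epsilon)$. Conversely, for all large $n$, every such $\epsilon$ and every estimator $\bar\beta$,*
$$
\sup_{P\in\mathcal P(\epsilon)}P\{|\bar\beta-\beta|\ge c\,r_n(\epsilon)\}\ge\frac14 .
$$

The parametric rate therefore survives if and only if $\epsilon=O(n^{-d/(4s+2d)})$. For fixed $\epsilon>0$, the optimal error is the nonparametric sup-norm rate divided by $\log n$. For example, when $s=d=2$, the optimal rate is $n^{-1/3}(\log n)^{-2/3}$ and the best rate for pSPS is $n^{-1/5}$.

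### 4.1 Estimating the acceptance rate of an ideal decision function

Let
$$
K(x)=\frac{2(1-\cos x)}{x^2}=2\int_0^1(1-y)\cos(xy)\,dy\in[0,1].
$$
If $f$ were known, we could accept $x$ with probability $K(\omega\{f(x)-u^\top z(x)\})$. This rule accepts where the model with coefficient $u$ is correct to within about $1/\omega$. Its acceptance rate is
$$
A(u)=\frac1n\sum_iK\big(\omega(f_i-u^\top Z_i)\big).
$$
We estimate and maximize $A$ at a tolerance $1/\omega$ finer than the accuracy with which $f$ itself can be learned.

If $\epsilon<N^{-1/2}$, first replace it by $N^{-1/2}$. This changes $r_n$ by at most a constant factor. For small constants $c_0,c_1$, set
$$
J=\lceil c_1\Lambda\rceil,\qquad h\asymp(J/n)^{1/(2s+d)},\qquad \omega=c_0J/h^s,
$$
with $h$ rounded to a power of two. Fix a degree $m\ge\lceil s\rceil-1$ that is at least the degree of every component of $z$.

For $0\le j\le J$, let $\Pi_j$ be the $n\times n$ least-squares projection onto piecewise polynomials of degree $m$ on cubes of side $2^{-j}h$. Then $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$ are mutually orthogonal projections. Define
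$$
S(t)=\sum_{j=0}^Jt^jD_j,\qquad
\hat\sigma^2=\frac{|Y-\Pi_0Y|^2}{n-\operatorname{rank}\Pi_0}.
$$
Write $\iota=\sqrt{-1}$, and let $[t^j]$ extract a Taylor coefficient at zero. We estimate $e^{\iota\nu f_i}$ by
$$
\hat E_i(\nu)=\sum_{j=0}^J[t^j]\exp\Big\{\iota\nu\,(S(t)Y)_i+\tfrac12\nu^2\hat\sigma^2S(t^2)_{ii}\Big\}. \tag{2}
$$

The smoother $S(t)$ runs from the coarsest fit at $t=0$ to the finest at $t=1$. Near zero its variance is comparable to that of the coarsest fit. Smoothness of $b$ controls the mean of the exponential on a complex disc extending beyond $t=1$. Formula (2) therefore extrapolates from low variance to low bias, in the manner of Richardson extrapolation.

Now put
$$
\hat A(u)=2\int_0^1(1-y)\,\operatorname{Re}\Big\{\frac1n\sum_i\hat E_i(y\omega)\,e^{-\iota y\omega u^\top Z_i}\Big\}\,dy .
$$
Let $\tilde\beta$ minimize the $\lceil n/2\rceil$th smallest value of $|(\Pi_0Y)_i-u^\top Z_i|$, as in least median of squares (Rousseeuw, 1984). Our estimator $\hat\beta$ maximizes $\hat A(u)$ over $|u-\tilde\beta|\le C_1h^s$, where $C_1$ is a large constant.

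### 4.2 Coverage rates of the resulting SPS model

Let $a_n=(\log n/n)^{s/(2s+d)}$, and let $\hat f$ be the piecewise polynomial fit on cubes of side of order $a_n^{1/s}$. For a large constant $C_2$, accept $x$ when $|\hat f(x)-\hat\beta^\top z(x)|\le2C_2a_n$. On acceptance, report
$$
\hat\beta^\top z(x)\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma,
$$
where $\Phi$ is the standard normal distribution function.

**Corollary 1.** *With probability tending to one, this model accepts every $x$ with $b(x)=0$. Given the training data, its conditional coverage is $1-\alpha+O_P(n^{-1/2}+a_n^2)$, uniformly over accepted $x$. Each conditional tail probability is $\alpha/2+O_P(r_n(\epsilon))$, uniformly over $\{x:b(x)=0\}$.*

When $s>d/2$, the model thus attains uniform conditional coverage at the parametric rate, while abstaining only where the linear model is wrong.

## 5 Discussion

A flexible decision function can make a partially correct model consistent. When the function is trained on the prediction loss, however, the coefficients converge more slowly than $n^{-1/4}$ in the worst case, whatever the decision class. The signs of nearby residuals carry the missing information. Even when it is used optimally, a misspecified region of fixed probability leaves only a logarithmic advantage over nonparametric regression.

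Theorem 1 concerns global minimizers and does not describe the effect of stopping an optimizer early. The estimator in Theorem 3 uses Gaussian noise of constant variance and known bounds on the smoothness and on $\epsilon$. We have not tuned its constants or assessed it numerically. Adaptation to unknown smoothness, and misspecification of the noise distribution, remain to be studied.

## Appendix A: The design and local polynomial fits

Put $\gamma=(1-2\epsilon_0)/8$. Call observation $i$ *clean* if $b_i=0$, and let $\hat\epsilon$ be the fraction that are not clean. Let $n_Q$ count the observations in a cube $Q$. With probability tending to one:

- **(D1)** $cnh^d\le n_Q\le Cnh^d$ for every cube of side $h$ with $nh^d\ge\log^2n$.
- **(D2)** $\hat\epsilon\le\min\{2\epsilon+n^{-1/2},\ 1/2-3\gamma\}$.

The first follows from Chernoff's inequality and a union bound, and the second from Chebyshev's inequality. We condition on a design satisfying both in the upper bounds, and (D1) alone in the lower bounds.

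**Lemma 1.** *Suppose (D1) holds, $n$ is large and $nh^d\ge\log^3n$. Let $Q$ have side $h$, and let $\Pi$ be the piecewise polynomial projection at that side length.*

1. *Every polynomial $P$ of degree at most $m$ satisfies $|P(X_i)|\ge c\sup_Q|P|$ at all but fewer than $\gamma n_Q$ observations in $Q$.*
2. *The entries of the block of $\Pi$ belonging to $Q$ are at most $C/n_Q$ in absolute value.*
3. *If $Q$ has at least $\gamma n_Q$ clean observations, then $\sup_Q|b|\le Ch^s$.*
4. *As vectors in $\mathbb R^n$, $\|b-\Pi b\|_\infty\le Ch^s$ and $\|b-\Pi b\|_1\le Cn\hat\epsilon h^s$.*

*Proof.* Rescale $Q$ to the unit cube and take $\sup_Q|P|=1$. These polynomials form a compact family with null zero sets. Hence the volume of $\{|P|\le2c\}$ tends to zero uniformly as $c\to0$. Their gradients are uniformly bounded, so we can split $Q$ into a fixed number of subcubes on which each oscillates by at most $c$. Subcubes meeting $\{|P|<c\}$ lie within $\{|P|\le2c\}$. Applying (D1) to them proves part 1.

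By part 1, $\Pi_{ii}=\sup_PP(X_i)^2/\sum_{X_k\in Q}P(X_k)^2\le C/n_Q$. Cauchy–Schwarz gives part 2. In particular, $\Pi$ is bounded on $\ell_1$ and $\ell_\infty$.

Let $P$ be a Taylor polynomial with $\sup_Q|b-P|\le Ch^s$. Under the hypothesis of part 3, some clean observation satisfies the inequality in part 1. Thus $\sup_Q|P|\le Ch^s$, which proves part 3.

The first bound in part 4 follows from $b-\Pi b=(I-\Pi)(b-P)$ on $Q$. A cube covered by part 3 contributes at most $C\sum_{X_i\in Q}|b_i|$ to the $\ell_1$ norm. Any other cube contributes at most $Cn_Qh^s$, and more than half of its observations are not clean. In both cases the contribution is at most $Ch^s$ per observation that is not clean. ∎

Part 1 with $Q=[0,1]^d$ gives, for every vector $v$,
$$
|v^\top Z_i|\ge c|v|\quad\text{for all but at most }\gamma n\text{ indices}. \tag{3}
$$

Both lower bounds use overlapping bumps. Fix a smooth $\varphi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Set $\varphi_l(x)=\varphi(x/h-l)$ for $l\in\{0,\dots,1/h\}^d$. On the unit cube these functions sum to one, and at most $2^d$ are nonzero at any point. The function $\sum_l\eta_l\varphi_l$ lies in the Hölder ball if $\max_l|\eta_l|\le ch^s$. Under (D1), each bump is nonzero at no more than $Cnh^d$ observations.

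## Appendix B: Penalized estimation for partially correct models

### Proof of Theorem 1

Take dyadic $h\to0$ with $h\ge n^{-1/(4s+d)}$ and $\log M_n=o(h^{-d})$. Put $a=c_2(nh^d)^{-1/4}\le c_2h^s$, with $c_2$ small. We prove a lower bound $c\epsilon a$. The theorem is the case $h\asymp n^{-1/(4s+d)}$.

Let $\beta=0$ and $b=a\sum_l\eta_l\varphi_l$, where the $\eta_l$ are independent Bernoulli variables with mean $\epsilon'=2^{-d}\epsilon/100$. By Markov's inequality, the resulting distribution belongs to $\mathcal P(\epsilon)$ with probability at least $0.99$. Probabilities below include the draw of $\eta$.

Write $U=(|Y_i|)_{i\le n}$. Its coordinates are almost surely positive and distinct. With probability tending to one, $\sum_iY_i^2\le2n$ and
$$
\text{every interval of length }\rho\ge n^{-1/3}\text{ contains at most }6\rho n\text{ of the }|Y_i|. \tag{4}
$$
To see (4), condition on $\eta$. The $|Y_i|$ are then independent with densities bounded by one. Hoeffding's inequality bounds the count by $2n^{2/3}$ in each of the $O(n)$ grid intervals of length $n^{-1/3}$ that cover $[0,\sqrt{2n}]$. We work on these events.

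Divide (1) by $1+\lambda_0$, so that the losses have weights $w_i\in[\psi(X_i),1]$. Write $\chi=(\psi,\tau)$. Suppose $|u|,|u'|\le\rho$ with $\rho\ge n^{-1/3}$, and let $\Gamma$ be a subgradient of $\mathcal L(\cdot,\chi)$ at $u$. Then
$$
\mathcal L(u',\chi)\le\mathcal L(u,\chi)+\Gamma^\top(u'-u)+C_3\rho^2. \tag{5}
$$
For the Gaussian loss, this holds because the Hessian is bounded. For the absolute discrepancy, only terms with $\big||Y_i|-\tau\big|\le C\rho$ contribute to the remainder. Each contributes at most $C\rho/n$, and (4) bounds their number.

**Step 1: a competitor that does not see the signs.** For each specification, restrict $\chi$ to satisfy $n^{-1}\sum_i\psi(X_i)\ge q$. If this is impossible, there is nothing to prove for that specification. Let $\chi^\circ$ minimize $\mathcal L(0,\chi)$ over the restricted class to within $1/n$. In the decision-theoretic case, take $\tau^\circ$ exactly optimal for $\psi^\circ$.

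Both losses are even, so $\chi^\circ$ can be chosen as a function of $U$. The choice can be made measurably, because $\chi$ enters through finitely many real numbers and a countable dense subset of their values suffices.

At $(0,\chi^\circ)$ there is a subgradient with intercept coordinate $-G$, where
$$
G=\frac1n\sum_ig_i\operatorname{sign}(Y_i).
$$
Here $g_i=w_i|Y_i|/\tau^\circ(X_i)^2$ in the first approach, and $g_i=w_i1\{|Y_i|>\tau^\circ\}$ in the second.

Set $v_i=\min(g_i,1)\min(|Y_i|,1)$. We claim that the average $\bar v$ is at least a constant $v_0>0$. By (4), at most $\alpha qn/2$ observations have $|Y_i|\le\alpha q/12$. In the first approach, the claim follows from $\sum_iw_i\ge qn$. In the second, $\tau^\circ$ is a weighted $(1-\alpha)$-quantile of the $|Y_i|$. Hence $\sum_ig_i\ge\alpha qn-1$, and the claim again follows.

**Step 2: the competitor cannot avoid the bumps.** Let $W_l=n^{-1}\sum_iv_i\varphi_l(X_i)$. These are functions of $U$, with $0\le W_l\le Ch^d$ and $\sum_lW_l=\bar v$. Let $B$ be the event that, for some specification,
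$$
\bar v\ge v_0\quad\text{and}\quad\sum_l\eta_lW_l\le\epsilon'\bar v/2 .
$$
If $\eta$ and $U$ were independent with the same marginals, Chernoff's inequality would give $B$ a probability $p_0\le M_n\exp(-c\epsilon'h^{-d})$.

The likelihood ratio of $|N(b_i,1)|$ to $|N(0,1)|$ is $e^{-b_i^2/2}\cosh(b_iy)$. Its second moment under the latter law is $\cosh(b_i^2)$. The Kullback–Leibler divergence is therefore at most $\log\cosh(b_i^2)\le b_i^4$, and the mutual information satisfies
$$
I(\eta;U)\le\sum_i\mathrm E\,b_i^4\le n\epsilon'a^4=c_2^4\epsilon'h^{-d}.
$$
Data processing gives $\Pr(B)\log(1/p_0)\le I(\eta;U)+\log2$. Thus $\Pr(B)\le Cc_2^4+o(1)$, which is eventually below $0.01$ if $c_2$ is small.

**Step 3: the competitor has a large gradient.** Given $(U,\eta)$, the signs are independent, with means
$$
\tanh(b_i|Y_i|)\ge\tfrac12b_i\min(|Y_i|,1).
$$
Outside $B$, the conditional mean of $G$ is therefore at least $\frac a2\sum_l\eta_lW_l\ge2\kappa$, where $\kappa=a\epsilon'v_0/8$.

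Since $\sum_ig_i^2\le Cn$, Hoeffding's inequality gives $G\ge\kappa$ for all specifications, except with probability at most $M_n\exp(-cn\kappa^2)$. This tends to zero because $na^2\ge na^4=c_2^4h^{-d}$.

**Step 4: transfer to the minimizer.** Note that $\kappa\gg n^{-1/3}$. Let $u'$ have intercept $\kappa/(2C_3)$ and all other coordinates zero. If a global minimizer $(\hat\beta,\hat\chi)$ lies in the restricted class, then (5) gives
$$
\mathcal L(\hat\beta,\hat\chi)\le\mathcal L(u',\chi^\circ)
\le\mathcal L(0,\chi^\circ)-\frac{\kappa^2}{4C_3}
\le\mathcal L(0,\hat\chi)+\frac1n-\frac{\kappa^2}{4C_3}.
$$
Zero is a subgradient of $\mathcal L(\cdot,\hat\chi)$ at $\hat\beta$. If $|\hat\beta|\le\kappa/(4C_3)$, then (5) also gives
$$
\mathcal L(0,\hat\chi)\le\mathcal L(\hat\beta,\hat\chi)+\frac{\kappa^2}{16C_3}.
$$
These inequalities are incompatible for large $n$. Hence $|\hat\beta|>\kappa/(4C_3)$.

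The total probability of the exceptional events, including a draw outside $\mathcal P(\epsilon)$, is at most $0.02+o(1)$. Some admissible value of $\eta$ therefore has the stated property. ∎

### Proof of Theorem 2

Put $e_i=(f_i-u^\top Z_i)/\sigma$ and $\psi_i=\psi(X_i)$. Then
$$
2(\mathcal L-\delta)=\frac1n\sum_i\psi_i\{(e_i+\xi_i)^2-1-C_0h^{2s}\}.
$$
As $u$ varies, the restriction of $e$ to a cube $Q$ stays in a subspace of bounded dimension. Let $V_Q$ be the squared length of the projection of the noise onto that subspace. Then $2|\sum_Qe_i\xi_i|\le\frac12\sum_Qe_i^2+2V_Q$.

The variable
$$
\frac1n\sum_Q\Big\{2V_Q+\Big|\sum_{X_i\in Q}(\xi_i^2-1)\Big|\Big\}
$$
has mean $O((nh^d)^{-1/2})=O(h^{2s})$ and variance $O(1/n)=o(h^{4s})$. With probability tending to one, we thus have, for all $u$ and $\psi$,
$$
\Big|2(\mathcal L-\delta)-\frac1n\sum_i\psi_i(e_i^2-C_0h^{2s})\Big|\le\frac1{2n}\sum_i\psi_ie_i^2+Ch^{2s}.
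$$

Compare a minimizer with the model that has $u=\beta$ and accepts the cubes in Lemma 1(3). That model accepts a fraction at least $1-\hat\epsilon-\gamma$, and has $|e_i|\le Ch^s$ wherever it accepts. Writing $\hat q$ for the minimizer's acceptance rate and $\hat e_i$ for its errors, we obtain
$$
\frac1{2n}\sum_i\hat\psi_i\hat e_i^2+C_0h^{2s}(1-\hat\epsilon-\gamma-\hat q)\le C'h^{2s},
$$
where $C'$ does not depend on $C_0$.

For $C_0\ge C'/\gamma$, it follows that $\hat q\ge1-\hat\epsilon-2\gamma>1/2$ and $n^{-1}\sum_i\hat\psi_i\hat e_i^2\le Ch^{2s}$. The clean observations satisfying (3) for $v=\hat\beta-\beta$ carry accepted weight at least $(1-2\hat\epsilon-3\gamma)n\ge3\gamma n$. On them, $|\hat e_i|\ge c|\hat\beta-\beta|$. Hence $|\hat\beta-\beta|\le Ch^s$. ∎

## Appendix C: Optimal estimation and coverage rates

### Proof of Theorem 3: upper bound

We may assume $\epsilon\ge N^{-1/2}$, so that $\hat\epsilon\le3\epsilon$. For small $c_1$, Lemma 1 applies at every side length $2^{-j}h$ with $j\le J$. The constants in Steps 1–3 do not depend on $c_1$, which is chosen last.

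**Step 1: the preliminary estimate.** Lemma 1 and concentration of a chi-square variable give $n^{-1}|\Pi_0Y-f|^2\le Ch^{2s}$ with probability tending to one. Here we used $(nh^d)^{-1}\le Ch^{2s}$. Consequently, at least $(1/2+2\gamma)n$ clean observations satisfy $|(\Pi_0Y)_i-\beta^\top Z_i|\le Ch^s$.

By the definition of $\tilde\beta$, at least $n/2$ observations satisfy the same bound with $\tilde\beta$ in place of $\beta$. The two sets share at least $2\gamma n$ indices. By (3), $|\tilde\beta-\beta|\le C_1h^s$. On this event the search ball contains $\beta$, and each of its points is $\beta+v/\omega$ with $|v|\le CJ$.

**Step 2: bias.** Fix $0\le\nu\le\omega$. Let $F_i(t)$ be the exponential in (2) with the true $\sigma$, and let $E_i^\circ$ be the corresponding value of (2).

Orthogonality gives $S(t)S(t)^\top=S(t^2)$, and $S(t)$ fixes the vector $(\beta^\top Z_i)_i$. The Gaussian moment generating function therefore yields, for complex $t$,
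$$
\mathrm E F_i(t)=e^{\iota\nu\beta^\top Z_i}\exp\{\iota\nu(S(t)b)_i\}.
$$
Put $D_{J+1}=I-\Pi_J$ and $R=2^{s/2}$, and define
$$
B_i(t)=\sum_{j=0}^{J+1}t^j(D_jb)_i,\qquad
H_i=\sum_{j=1}^{J+1}R^j|(D_jb)_i|.
$$
Then $B_i(1)=b_i$, and $B_i(t)$ agrees with $(S(t)b)_i$ through order $J$. Lemma 1(4) and summation of a geometric series give
$$
\max_iH_i\le C_4h^s,\qquad \frac1n\sum_iH_i\le C\epsilon h^s .
$$

Choose $c_0=(\log R)/(2C_4)$, so that $e^{\nu H_i}\le R^{J/2}$. Since $B_i(0)$ is real,
$$
|e^{\iota\nu B_i(t)}-e^{\iota\nu B_i(0)}|\le\nu H_iR^{J/2}\qquad(|t|\le R).
$$
Up to a factor of modulus one, the bias of $E_i^\circ$ is the sum of the Taylor coefficients of $e^{\iota\nu B_i(t)}$ beyond order $J$. Cauchy's estimate on $|t|=R$ gives
$$
\frac1n\sum_i|\mathrm E E_i^\circ-e^{\iota\nu f_i}|\le C\epsilon JR^{-J/2}. \tag{6}
$$

**Step 3: stochastic error.** For a complex vector $w$ and a standard Gaussian vector $\xi$, direct calculation gives
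$$
\mathrm E\big|\exp(\iota w^\top\xi+w^\top w/2)\big|^2=\exp(|w|^2).
$$
On the circle $|t|=2^{-d}$, the squared norm of row $i$ of $S(t)$ is
$$
S(|t|^2)_{ii}\le\sum_j2^{-2dj}\frac{C2^{dj}}{nh^d}\le\frac C{nh^d},
$$
by Lemma 1(2). Moreover, $\omega^2/(nh^d)\le CJ$ and $|\mathrm EF_i(t)|\le R^{J/2}$. Thus $\mathrm E|F_i(t)|^2\le e^{CJ}$ on this circle. Cauchy's formula and Minkowski's inequality give $\mathrm E|E_i^\circ|^2\le e^{CJ}$, with a larger $C$. These bounds also justify taking expectations of Taylor coefficients in Step 2.

The variables $E_i^\circ$ from different cubes of side $h$ are independent. For deterministic $k_i$ with $|k_i|\le1$, it follows that
$$
\mathrm E\Big|\frac1n\sum_ik_i(E_i^\circ-\mathrm EE_i^\circ)\Big|\le h^{d/2}e^{CJ}.
$$
For $y\in[0,1]$, expand $e^{-\iota yv^\top Z_i}$ in monomials of $v$ and apply this bound to each coefficient. On $|v|\le CJ$, the resulting series sums to a further factor of at most $e^{C'J}$. Hence
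$$
\mathrm E\sup_{|v|\le CJ}\Big|\frac1n\sum_ik_ie^{-\iota yv^\top Z_i}(E_i^\circ-\mathrm EE_i^\circ)\Big|\le h^{d/2}e^{C''J}. \tag{7}
$$

It remains to account for $\hat\sigma$. Lemma 1(4) gives $|(I-\Pi_0)b|^2\le Cn\epsilon h^{2s}$, so
$$
\hat\sigma^2-\sigma^2=O_P(n^{-1/2}+\epsilon h^{2s}). \tag{8}
$$
On $|t|=2^{-d}$, replacing $\sigma$ by $\hat\sigma$ multiplies $F_i(t)$ by $1+O(J|\hat\sigma^2-\sigma^2|)$. This holds uniformly in $i$ and $\nu$, with probability tending to one. Cauchy's formula and Markov's inequality now give
$$
\int_0^1\frac1n\sum_i|\hat E_i(y\omega)-E_i^\circ(y\omega)|\,dy
=O_P\{e^{CJ}(n^{-1/2}+\epsilon h^{2s})\}. \tag{9}
$$

**Step 4: the maximizer.** Let $\Delta(v)=(\hat A-A)(\beta+v/\omega)$. Both $\Delta$ and its partial derivatives are integrals over $y$ of sums of the kind bounded in (6), (7) and (9).

Since $e^\Lambda\le4\epsilon^2N$, we have $n^{-1/2}\le h^{d/2}\le C\sqrt J\,\epsilon e^{-\Lambda/2}$. Also, $h^{2s}\le Ce^{-s\Lambda/d}$. Taking $c_1$ sufficiently small therefore gives
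$$
\sup_{|v|\le CJ}\{|\Delta(v)|+|\nabla\Delta(v)|\}=O_P(\epsilon e^{-c\Lambda}). \tag{10}
$$
This is $O_P(\epsilon)$. It is also $o_P(1)$, because $\epsilon e^{-c\Lambda}\le N^{-c}$ for $c\le1/2$.

The kernel $K$ is Lipschitz and takes values in $[0,1]$. Separating the clean observations from the rest gives
$$
A(\beta)-A(\beta+v/\omega)\ge\frac1n\sum_{i\text{ clean}}\{1-K(v^\top Z_i)\}-\hat\epsilon\min(1,C|v|).
$$
By (3) and $K(x)\le4/x^2$, the right side is at least
$$
(1-\hat\epsilon-\gamma)(1-\gamma)-\hat\epsilon\ge4\gamma
$$
once $|v|$ exceeds a constant $C_5$. For $|v|\le C_5$, it is at least $c|v|^2-C\epsilon|v|$, because $1-K(x)\ge c\min(1,x^2)$.

For $\hat v=\omega(\hat\beta-\beta)$, maximality gives $A(\beta)-A(\hat\beta)\le\Delta(\hat v)-\Delta(0)$. By (10), $|\hat v|\le C_5$ with probability tending to one. On that event,
$$
c|\hat v|^2-C\epsilon|\hat v|\le O_P(\epsilon)|\hat v|.
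$$
Thus $|\hat\beta-\beta|=O_P(\epsilon/\omega)=O_P(r_n(\epsilon))$. ∎

### Proof of Theorem 3: lower bound

The term $n^{-1/2}$ follows from the usual two-point bound with $b=0$. For the other term, let $\epsilon>0$ and take uniform covariates and $\sigma=1$. We match moments as in Lepski et al. (1999) and Cai and Low (2011). With small constants $c_3,c_4$, put
$$
k=\lceil\Lambda\rceil,\quad h\asymp(k/n)^{1/(2s+d)},\quad a=c_3h^s,\quad\epsilon'=c_4\epsilon,\quad t=\epsilon'a/k .
$$

For polynomials of degree at most $k$, Bernstein's inequality gives
$$
|P(t)-P(0)|\le2\epsilon'\sup_{[-a,a]}|P|.
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-a,a]$, of total variation at most $2\epsilon'$, with $\int P\,d\mu=P(t)-P(0)$ for all such $P$. Its positive and negative parts have a common mass $m_0\le\epsilon'$. Define the probability measures
$$
\pi_0=\frac{\delta_0+\mu_+}{1+m_0},\qquad \pi_1=\frac{\delta_t+\mu_-}{1+m_0},
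$$
where $\delta_x$ denotes a point mass. Their first $k$ moments agree, and their $j$th moments differ by at most $3\epsilon'a^j$.

Draw the $\eta_l$ independently from $\pi_0$, or independently from $\pi_1$, and set $f=\sum_l\eta_l\varphi_l$. In the first case take $\beta=0$. In the second take $\beta=(t,0,\dots,0)^\top$ and $b=\sum_l(\eta_l-t)\varphi_l$. In both cases $b$ lies in the Hölder ball, and the expected volume of $\{b\ne0\}$ is at most $2^d\epsilon'$. For small $c_4$, each prior gives $\mathcal P(\epsilon)$ probability at least $0.9$.

Given the design, $Y=T\eta+\xi$ with $T_{il}=\varphi_l(X_i)$. The nonnegative matrix $T$ has row sums one and column sums at most $\lambda=Cnh^d$. Hence $\|T\|^2\le\lambda$. We can therefore simulate $Y$ from $\tilde\eta\sim N(\eta,\lambda^{-1}I)$, by adding independent $N(0,I-TT^\top/\lambda)$ noise to $T\tilde\eta$. It suffices to compare the two laws of $\tilde\eta$.

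Under $\pi_0$, each coordinate has density at least half that of $N(0,\lambda^{-1})$. Expansion in Hermite polynomials bounds the chi-square divergence per coordinate by
$$
18\epsilon'^2\sum_{j>k}\frac{(\lambda a^2)^j}{j!}\le18\epsilon'^2e^{-2k},
$$
provided $c_3$ is small enough that $\lambda a^2\le k/e^3$. There are at most $CN$ independent coordinates, and $N\epsilon^2e^{-2k}\le1$. For small $c_4$, the total variation distance is thus at most $0.1$.

After allowing for draws outside $\mathcal P(\epsilon)$ and for failure of (D1), every estimator errs by at least $t/2$ with probability at least $(1-0.1-0.2-o(1))/2>1/4$ under some member of the class. Finally, $t$ has the order of the second term of $r_n(\epsilon)$. ∎

### Proof of Corollary 1

By Lemma 1(1), the supremum of a polynomial on a cube is at most a constant times its empirical root mean square there. The bias of $\hat f$ is therefore uniformly $O(a_n)$. Its noise on $Q$ is at most $C(V_Q/n_Q)^{1/2}$, where $V_Q$ is chi-square with a bounded number of degrees of freedom. A union bound gives $\|\hat f-f\|_\infty\le C_2a_n$ with probability tending to one.

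Since $r_n(\epsilon)=o(a_n)$, every point with $b(x)=0$ is accepted with probability tending to one. Every accepted point then satisfies $|\hat\beta^\top z(x)-f(x)|\le3C_2a_n$.

The coverage of a Gaussian interval is a smooth, even function of the error $e$ in its center. It therefore differs from $1-\alpha$ by $O(e^2+|\hat\sigma-\sigma|)$. Each tail probability differs from $\alpha/2$ by $O(|e|+|\hat\sigma-\sigma|)$. The claims follow from Theorem 3 and (8), because the term $\epsilon h^{2s}$ in (8) is both $O(a_n^2)$ and $O(r_n(\epsilon))$. ∎
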